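# Expressive Power of WSTL Formulas on Sampled Trajectories: A Logarithmic–Polynomial Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-capacity of a Weighted Signal Temporal Logic (WSTL) formula counts how many hand-picked signals its weights can put in every order. We ask how many trajectories drawn from a noisy control system can be ranked in this way. At $T$ samples per unit time, a temporal formula has $\Theta(T)$ weights. We prove that, unless it contains a syntactic pattern that we call a conflict, it can rank at most $(\log T)^{1+o(1)}$ sampled trajectories, however its operators are nested. The same number of comparisons then suffices to learn near-optimal weights. When time intervals start at zero and the predicates hold along the trajectories, the criterion is exact: the capacity is $(\log T)^{1+o(1)}$ without a conflict and polynomial in $T$ with one. Every formula has a Boolean-equivalent form with $O(T)$ weights that ranks $T^{1-\varepsilon}$ sampled trajectories. For a robot navigation task, the disjunction of four copies of the specification already raises the capacity from logarithmic to polynomial.

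## I. Introduction

WSTL attaches positive weights to the operators of a temporal specification [2]. The weights change the score of a trajectory but never its sign, so they can be fitted to human preferences without affecting safety [3], [4]. Karagulle, Cardona, Ozay and Vasile [1] began the study of which rankings these scores can express. They introduced rank-realizability and rank-capacity, gave a sufficient certificate for the first, and derived lower bounds on the second.

Their experiments leave two phenomena unexplained. First, a navigation formula has rank-capacity at least 45, yet the certificate fails on twelve robot trajectories. They observe that the capacity available on trajectories of one system may be smaller. Second, Boolean rewriting sometimes increases capacity, and they leave open when and how it does so.

This paper addresses both questions for trajectories sampled from a system. We show that the loss relative to rank-capacity can be exponential, identify the feature of a formula that governs it, and show that Boolean rewriting can recover almost all of it. The relevant feature is a pair of opposite predicates placed so that the formula can detect *when* a trajectory crosses a level. Without such a pair, the $\Theta(T)$ weights act like roughly $\log T$ parameters.

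Measuring capacity on random data goes back to Cover [5]. Standard parameter counting [6] gives only an $O(T\log T)$ bound here. For a single Always operator on random walks, our question is closely related to the laggard problem of ben-Avraham et al. [7], whose heuristic exponent is consistent with a logarithmic answer. Kuelbs and Zinn [8] apply bracketing to the corresponding barrier events for randomly shifted processes. We also use bracketing, but for arbitrarily nested formulas. One step is a Gaussian form of the coin-problem bound for shallow circuits [9], [10], which plays the role that Nazarov's inequality [11] plays for a single maximum. Our lower bounds build on the distinct critical paths of [1].

## II. Preliminaries

*a) Formulas.* Signals take values in $\mathbb R^m$. Predicates have the form $s^j\ge c$ or $s^j\le c$, with values $h_\mu(s)=\pm(s^j-c)$. Formulas are built from predicates by $\wedge$, $\vee$, $\square_{[a,b]}$ and $\lozenge_{[a,b]}$, where $0\le a<b$. These are the operators encoded in [1]. The *depth* of a formula is that of its syntax tree.

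We fix a formula $\phi$ and let the sampling rate $T$ grow. In the discrete-time formula $\phi^T$, each interval $[a,b]$ becomes the set of offsets $I=\mathbb Z\cap[aT,bT]$. Weighted robustness is defined by $r_w(s,\mu,t)=h_\mu(s(t))$ and

$$r_w\Big(s,\bigwedge_l\psi_l,t\Big)=\min_l w_l\,r_w(s,\psi_l,t),\qquad r_w(s,\square_I\psi,t)=\min_{u\in I}w_u\,r_w(s,\psi,t+u),$$

with maxima for $\vee$ and $\lozenge$. As in [1], each operator has its own positive weights, which do not depend on the evaluation time $t$.

The *score* of $s$ is $r_w(s)=r_w(s,\phi^T,0)$. Its sign does not depend on $w$. A *level set* is a set $\{r_w\ge\lambda\}$ or $\{r_w>\lambda\}$ with $\lambda>0$. A finite set of signals is *rank-realizable* if every strict ranking of it is induced by some $w$. The *rank-capacity* $\mathrm{RC}$ is the largest size of such a set.

*b) Trajectories.* Signals are defined at times $0,\dots,HT$, where the integer $H\ge1$ covers the horizon of $\phi$. They are generated by a chain of $q\ge1$ integrators from a fixed state $s_0$:

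$$s(t)=s_0+x(t),\qquad \Delta^q x(t)=T^{1/2-q}\zeta(t),\qquad x(t)=0\ \text{ for }t\le0 .$$

Here $\Delta$ is the backward difference. Let $P$ be the law of $s$ when the inputs $\zeta(t)$ are independent standard Gaussian vectors.

A law $Q=Q_T$ is *regular* if $\mathbb E_P[(dQ/dP)^2]\le K$ for a constant $K$. By Cauchy–Schwarz, every event $A$ then satisfies

$$Q(A)\le\sqrt{K\,P(A)}.\tag{1}$$

A regular law is *admissible* for $\phi$ if almost every trajectory has positive score.

Regular laws include every bounded feedback controller, whether nonlinear or history-dependent. Indeed, the Euler scheme for $x^{(q)}=a+\text{white noise}$ has $\zeta(t)=T^{-1/2}a(t)+\xi(t)$ with standard Gaussian $\xi(t)$. If $|a|\le a_{\max}$, the square of its density is at most $e^{Ha_{\max}^2}$ times the density for the controller $2a$. Regularity is also preserved by conditioning on an event of probability bounded away from zero, such as completion of a task.

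Constants $c,C>0$ may depend on the fixed data but not on $T$, and $T$ is always large. We write

$$\Lambda=\log\log T,\qquad \sigma(t)=(t/T)^{q-1/2}.$$

An event is *negligible* if its probability decays faster than every power of $T$.

We have $x(t)=T^{1/2-q}\sum_{u=1}^t g(t-u)\zeta(u)$, where $g(k)=\binom{k+q-1}{q-1}$ lies between $c(k+1)^{q-1}$ and $(k+1)^{q-1}$. Summing squared coefficients gives the following facts under $P$, for each coordinate and $0\le u<t$.

- **(G1)** The standard deviation of $x(t)$ is at most $\sigma(t)$. Given the inputs up to time $u$, it is at least $c\,\sigma(t-u)$.
- **(G2)** $\mathbb E(x(t)-x(u))^2\le C\sigma(t)^2(t-u)/t$.
- **(G3)** The inputs up to time $u$ contribute at most $\sigma(t)^2u/t$ to the variance of $x(t)$. Hence, for $u\ge1$, the correlation of $x(u)$ and $x(t)$ lies in $[0,C\sqrt{u/t}]$.

*c) Tools.* We use three standard facts on VC dimension [6].

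- **(V1)** A class of dimension at most $V$ cuts out at most $(ed/V)^V$ subsets of $d\ge V$ points. Boolean combinations of boundedly many such classes have dimension $O(V)$.
- **(V2)** With $d\ge C_\varepsilon V$ independent samples, all empirical frequencies in the class are within $\varepsilon$ of their probabilities, except with probability $e^{-c_\varepsilon d}$.
- **(V3)** Suppose membership is a fixed Boolean function of $S$ tests, each of which, for a given signal, is constant or a linear inequality in $p$ parameters. Then the dimension is $O(p\log 2S)$.

The *average sensitivity* of a Boolean function is the expected number of single-bit flips that change its value at a uniform input. Boppana's theorem [9] bounds it by $O_D((\log 2S)^{D-1})$ for AND/OR circuits over literals with depth $D$ and size $S$.

## III. Expressivity of WSTL on Sampled Trajectories

**Definition 1 (Typical capacity).** $\mathrm{TC}_Q(\phi^T)$ is the largest $d$ such that $d$ independent trajectories with law $Q$ are rank-realizable with probability at least $1/2$.

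The value $1/2$ is immaterial, since our bounds hold with probability $1-o(1)$.

**Definition 2 (Conflict).** Two predicate occurrences are *opposite* if they bound the same coordinate from different sides. They form a *conflict* if their lowest common ancestor in the syntax tree is a $\wedge$ in the scope of some $\lozenge$, or a $\vee$ in the scope of some $\square$. A formula with no opposite predicates is *unate*.

**Example 1.** Let $m=1$ and $s_0=1$, and condition $P$ on $0<s(t)<2$ for all $t$. Consider

$$\square_{[0,1]}(s\ge0\wedge s\le2)\qquad\text{and}\qquad\lozenge_{[0,1]}(s\ge0\wedge s\le2).$$

They have the same predicates and the same number of weights. Both have rank-capacity at least $T$, witnessed by signals that each deviate from $1$ at their own time instant. Only the second has a conflict. Theorem 2 shows that their typical capacities are $(\log T)^{1+o(1)}$ and $T^{\Theta(1)}$, respectively.

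**Problem 1.** Determine how $\mathrm{TC}_Q(\phi^T)$ grows with $T$, and how this growth changes among Boolean-equivalent formulas.

Section IV proves the upper bound for conflict-free formulas. Section V proves the dichotomy and the rewriting theorem. Section VI applies the results to the formulas studied in [1].

## IV. Typical Capacity of Conflict-Free Formulas

We first reduce to unate formulas. We then merge nearby offsets and show that this changes each level set only on an event of small probability.

### A. Two reductions

**Lemma 1 (Unate decomposition).** The score of a conflict-free formula is a fixed min/max combination of the scores of finitely many unate formulas of no greater depth. These formulas inherit their weights and are otherwise independent of $w$ and $T$.

*Proof.* We use induction on the number of predicate occurrences. Take an opposite pair with lowest common ancestor $v$. Suppose $v$ is a $\wedge$, the other case being dual. Let $\phi_l$ be the formula in which $v$ keeps only its $l$-th operand, with its weight.

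Every operator above $v$ is a $\wedge$, $\vee$ or $\square$. Each of these commutes with a pointwise minimum in one operand, by distributivity in the case of $\vee$. Hence the score of $\phi$ is the minimum of the scores of the $\phi_l$. Each $\phi_l$ is conflict-free and has fewer predicate occurrences. ∎

**Lemma 2 (Shifting the input).** Let $\zeta=(\zeta_1,\dots,\zeta_n)$ consist of independent standard Gaussian blocks. Let $f$ be an AND/OR formula of depth $D$ with $S$ leaves, each an arbitrary event depending on at most two blocks. Then, for every deterministic shift $z=(z_1,\dots,z_n)$,

$$|\mathbb Ef(\zeta+z)-\mathbb Ef(\zeta)|\le C_D(\log2S)^{D+1}\sqrt{\log2n}\,\max_l|z_l| .$$

*Proof.* Translates of $f$ satisfy the same hypothesis. It therefore suffices to bound the derivative of $\mathbb Ef(\zeta+\theta z)$ at $\theta=0$, which equals $\sum_l\mathbb E[f(\zeta)\langle z_l,\zeta_l\rangle]$.

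Take independent copies $\zeta^0,\zeta^1$ and a uniform $\omega\in\{0,1\}^n$. Put $F(\omega)=f(\zeta_1^{\omega_1},\dots,\zeta_n^{\omega_n})$. Since $F(\omega\oplus e_l)$ is independent of $\zeta_l^{\omega_l}$, the derivative equals

$$\sum_l\mathbb E\big[(F(\omega)-F(\omega\oplus e_l))\langle z_l,\zeta_l^{\omega_l}\rangle\big].$$

For fixed $\zeta^0,\zeta^1$, each leaf is a function of two bits of $\omega$. So $F$ has a circuit of depth $D+2$ and size $O(S)$. By Boppana's theorem, the absolute value of the derivative is at most

$$C_D(\log2S)^{D+1}\,\mathbb E\max_{l,i}|\langle z_l,\zeta_l^i\rangle|.$$

The last expectation is at most $\sqrt{2\log4n}\,\max_l|z_l|$. ∎

### B. Approximating the level sets

**Proposition 1.** Let $\phi$ be conflict-free of depth $D$, and put $V=\Lambda^{2D+9}\log T$. There is a class $\mathcal E$ of VC dimension $O(V)$ such that every level set $L$ of $\phi^T$ has $E^-,E^+\in\mathcal E$ with

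$$E^-\subseteq L\subseteq E^+,\qquad P(E^+\setminus E^-)\le C/\Lambda .$$

*Proof.* By Lemma 1 and (V1), we may assume that $\phi$ is unate. After reflecting coordinates, all predicates have the form $s^j\ge c$. We treat $L=\{r_w\ge\lambda\}$, as strict inequalities are handled identically. Set

$$\delta=\Lambda^{-2D-8},\qquad\eta=\Lambda\sqrt\delta=\Lambda^{-D-3}.$$

*Step 1: a coarse tree.* Partition the offsets of each temporal operator into *cells* by intersecting them with $\{0\}$ and the intervals $[(1+\delta)^k,(1+\delta)^{k+1})$, $k\ge0$. Unroll $\phi^T$ into a tree in which each temporal operator has one child per nonempty cell.

Give a cell the smallest weight of its offsets if the operator is $\square$, and the largest if it is $\lozenge$. Keep the Boolean weights. The resulting tree uses $p=O(\delta^{-1}\log T)$ weights and has $S$ leaves, where $\log 2S=O(\Lambda)$.

For a node $v$, let $I_v$ be the sumset of the cells on its path from the root, and let $\tau_v=\min I_v$. Then $I_v\subseteq[\tau_v,(1+\delta)\tau_v]$. Suppose each leaf $v$, with predicate $\mu$, is given numbers satisfying

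$$0\le\underline y_v\le h_\mu(s(t))^+\le\overline y_v\qquad(t\in I_v).$$

Evaluate the tree on each family of numbers. We claim that every node $v$, with subformula $\psi$, satisfies

$$\underline y_v\le r_w(s,\psi,t)^+\le\overline y_v\qquad(t\in I_v).\tag{2}$$

Positive parts obey the same recursion as $r_w$, so the inductive step at a Boolean node is immediate. At a node $\square\psi'$, consider a cell $J$ with weight $\bar w$ and child $v'$. The quantity $\min_{u\in J}w_u r_w(s,\psi',t+u)^+$ is at least $\bar w\,\underline y_{v'}$. It is at most $\bar w\,\overline y_{v'}$, as we see by taking an offset of smallest weight. The case of $\lozenge$ is dual. This proves (2).

*Step 2: localizing the inputs.* Let $R=\lceil\log T\rceil$, and group the inputs into blocks $R^l\le u<R^{l+1}$. Let $\hat x(t)$ be the contribution to $x(t)$ of the block containing $t$ and the preceding block, with $\hat x(0)=0$. Let $G$ be the event that

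$$\|x(t)-\hat x(\tau_v)\|_\infty\le\eta\,\sigma(\tau_v)\quad\text{for all leaves $v$ and all }t\in I_v .$$

A leaf with $\tau_v=0$ satisfies this trivially. For any other leaf, (G3) bounds the variance of each coordinate of $x(\tau_v)-\hat x(\tau_v)$ by $\sigma(\tau_v)^2/R\le\delta\sigma(\tau_v)^2$. By (G2) and the Sudakov–Fernique comparison with Brownian motion [12],

$$\mathbb E\max_{t\in I_v}\|x(t)-x(\tau_v)\|_\infty\le C\sqrt\delta\,\sigma(\tau_v).$$

Each increment here has variance at most $C\delta\sigma(\tau_v)^2$. By Gaussian concentration, a given leaf violates the condition with probability at most $Ce^{-c\Lambda^2}$. Since $S=e^{O(\Lambda)}$, we get $P(G^c)\le1/\Lambda$.

*Step 3: the approximating events.* Give leaf $v$ the value $\big(h_\mu(s_0+\hat x(\tau_v))+\theta\sigma(\tau_v)\big)^+$. Let $F_\theta$ be the event that the root then has value at least $\lambda$. This event is a monotone AND/OR formula in the tests

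$$\widetilde w_v\big(h_\mu(s_0+\hat x(\tau_v))+\theta\sigma(\tau_v)\big)\ge\lambda,\tag{3}$$

where $\widetilde w_v$ is the product of the coarse weights on the path to $v$. By (2),

$$E^-:=F_{-\eta}\cap G\ \subseteq\ L\ \subseteq\ F_\eta\cup G^c=:E^+ .$$

For a given signal, each test (3) is either false or linear in the logarithms of $\lambda$ and the coarse weights. The event $G$ does not depend on these parameters. By (V3), the events $E^\pm$ form a class of dimension $O(p\log 2S)=O(V)$.

*Step 4: the gap.* Let $z(u)=u^{-1/2}(1,\dots,1)$. The sum defining $\hat x(t)$ includes all inputs with $t/2\le u\le t$. Adding $z$ to the input therefore raises each coordinate of $\hat x(t)$ by at least

$$T^{1/2-q}\,t^{-1/2}\sum_{0\le k\le t/2}g(k)\ge c\,\sigma(t).$$

So, for a suitable constant $C_0$, an input $\zeta\in F_\eta$ satisfies $\zeta+C_0\eta z\in F_{-\eta}$.

Each test (3) depends on at most two blocks. There are $O(\log T)$ blocks, and $z$ has norm $O(\sqrt\Lambda)$ on each. Lemma 2 gives

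$$P(F_\eta)-P(F_{-\eta})\le C\eta\Lambda^{D+2}=C/\Lambda .$$

Since $F_{-\eta}\subseteq F_\eta$, adding $P(G^c)$ completes the proof. ∎

### C. Capacity and sample complexity

**Theorem 1 (Logarithmic capacity).** Let $\phi$ be conflict-free of depth $D$, with arbitrary time intervals. For every admissible $Q$,

$$\mathrm{TC}_Q(\phi^T)\le C\log T\,(\log\log T)^{2D+9}.$$

More precisely, if $d$ is at least this bound, then with probability $1-o(1)$ the level sets cut out at most $2^{d/2}$ subsets of $d$ sampled trajectories.

*Proof.* By (1), every difference $E^+\setminus E^-$ from Proposition 1 has $Q$-probability at most $1/8$. By (V1) and (V2), with probability $1-o(1)$ each of them contains at most $d/4$ sampled trajectories.

The subset cut out by a level set is determined by the subsets cut out by $E^-$ and $E^+$, together with a subset of their difference. There are thus at most $(Cd/V)^{O(V)}2^{d/4}$ possibilities. This is at most $2^{d/2}$ once $d/V$ exceeds a large constant.

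On a rank-realizable set with positive scores, any subset can be ranked first. All $2^d$ subsets would then be cut out by level sets. ∎

The same approximation shows that few comparisons are needed for learning.

**Corollary 1.** In the setting of Theorem 1, draw $n$ independent pairs from $Q\times Q$ and label them independently by any preference rule, possibly random. If $n/V\to\infty$, then the difference between the empirical and true comparison errors of $r_w$ tends to zero in probability, uniformly in $w$.

*Proof.* Fix $\varepsilon>0$. For each $w$, choose $\lceil1/\varepsilon\rceil$ quantiles of $r_w$ that cut $(0,\infty)$ into open intervals of probability at most $\varepsilon$. Two scores fall in the same interval with probability at most $\varepsilon$. Otherwise, their comparison is determined by membership in the strict and non-strict level sets at these quantiles.

Outside an event of probability $o(1)$, these memberships are determined by the corresponding events $E^\pm$. So the error event of $w$ lies between two events whose probabilities differ by at most $\varepsilon+o(1)$. Both are Boolean combinations of the label and $O(1/\varepsilon)$ members of $\mathcal E$, applied to either trajectory. Apply (V1) and (V2), and then let $\varepsilon\to0$. ∎

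## V. Conflicts and Boolean Rewriting

### A. Realizing all rankings

The first lemma is a special case of the critical-path criterion of [1].

**Lemma 3.** Let $(y_{ia})$ be a finite real matrix. If each row has a positive entry that is the strict maximum of its column, then the scores $\max_aw_ay_{ia}$ realize all rankings of the rows. If all entries are positive, the same holds with minima in place of maxima.

*Proof.* The columns $a(i)$ belonging to the rows are distinct. Set $w_{a(i)}=\gamma_i/y_{i,a(i)}$. Make the other weights very small in the first case and very large in the second. For every $\gamma$ near $(1,\dots,1)$, row $i$ has score $\gamma_i$. ∎

**Lemma 4.** Fix finitely many signals. Delete some operands and offsets from $\phi^T$, leaving at least one at each remaining operator. Suppose that each operator affected, and each of its retained operands, has positive robustness at the times at which it is still evaluated. Then every valuation of the reduced formula extends to a valuation of $\phi^T$ with the same scores.

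*Proof.* Proceed from the leaves upward. At an affected minimum all operands are positive, so large weights make the deleted ones irrelevant. At an affected maximum the retained operands are positive, so small weights do the same. Only finitely many values are involved. ∎

In the next two lemmas, $Q$ is regular and $0<b\le H$. We write $x_1,\dots,x_d$ for one fixed coordinate of $d$ independent trajectories, measured from $s_0$.

**Lemma 5.** If $d\le c\log T/\Lambda^2$, then with probability $1-o(1)$ each $x_i$ is strictly the smallest at some time $t\le bT$. The same holds for the largest.

*Proof.* Take $R=\lceil\log T\rceil^{20}$ and the times $R,R^2,\dots,R^n\le bT$, where $n\asymp\log T/\Lambda$. By (G3), the correlation matrix $\Sigma$ of $x$ at these times satisfies $\|\Sigma-I\|_F^2\le Cn/R$. Its Gaussian law has relative entropy $O(n/R)$ from the standard one. By Pinsker's inequality, the standardized values under $P$ are within total variation distance $n^{-9}$ of independent Gaussians.

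Let $\alpha=30(\log n)/n$. Call one of the $n$ times *low* for a trajectory if its standardized value there lies below the Gaussian $\alpha$-quantile. By the Chernoff bound and (1), a trajectory has more than $2n\alpha$ low times with $Q$-probability $O(n^{-4})$. So for $d\le1/(4\alpha)$, with probability $1-o(1)$, at most $n/2$ times are low for some trajectory.

Condition on all trajectories except $x_i$, and suppose at least $n/2$ times are low for none of them. The probability that none of these times is low for $x_i$ is at most

$$\sqrt{K\big((1-\alpha)^{n/2}+n^{-9}\big)}=O(n^{-4}).$$

A union bound over $i$ finishes the proof, since $1/\alpha\asymp\log T/\Lambda^2$. The argument for the largest is symmetric. ∎

### B. Crossing a level

Fix $\kappa\ge1$. Trajectory $i$ *owns* the pair $(\ell,t)$ if

$$\kappa|x_i(t)-\ell|<\min\Big(1,\ \min_{j\ne i}|x_j(t)-\ell|\Big).$$

**Lemma 6.**

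(a) There is $c>0$ such that, for $d\le T^c$, with probability $1-o(1)$ each trajectory owns a pair $(0,t)$ with $t\le bT$.

(b) For each $\varepsilon\in(0,1)$ there are $k=k(\varepsilon,q)$ and $2k$ deterministic levels, all of size $o(1)$, with the following property. For $d\le T^{1-\varepsilon}$, with probability $1-o(1)$ each trajectory owns a pair $(\ell,t)$, where $\ell$ is one of these levels and $t\le bT$.

*Proof of (a).* Take the times $\lceil\sqrt T\rceil R^l\le bT$, $l\ge0$, for a large constant $R$. There are $n\ge c\log T$ of them. By (G3), their correlation matrix has spectrum in $[3/4,5/4]$. The density of the standardized values is therefore at most $(5/3)^{n/2}$ times that of $N(0,\tfrac54I)$. Under $P$, all the values have the same sign with probability at most $2(5/12)^{n/2}\le T^{-c_1}$, for some $c_1>0$.

By (G2), outside a negligible event, $|x(t)-x(t-1)|\le T^{-1/5}\sigma(t)$ for all $t\in[\sqrt T,bT]$. Hence, except with $Q$-probability $O(T^{-c_1/2})$, trajectory $i$ changes sign at a time $t_i$ with $|x_i(t_i)|\le T^{-1/5}\sigma(t_i)$.

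By independence, (G1) and (1), another trajectory satisfies $|x_j(t_i)|\le\kappa T^{-1/5}\sigma(t_i)$ with probability $O(T^{-1/10})$. A union bound over $i$ and $j$ proves (a).

*Proof of (b).* Set

$$\beta=\frac{\varepsilon}{14+3q},\qquad k=\lceil4/\beta\rceil,\qquad M=\lceil T^{1-3\beta}\rceil,\qquad\rho=T^{-1+5\beta}.$$

The levels are $\pm\ell_a$, where $\ell_a=(a+\upsilon)T^{-\beta}$ for $a=1,\dots,k$, and $\upsilon\in[0,1]$ is to be chosen. A trajectory *blocks* a time $t\le bT$ if it is then within $\kappa\rho$ of a level.

For any trajectory, the number of blocked times averaged over $\upsilon$ is at most $CT\rho T^\beta=CT^{6\beta}$. Fix $\upsilon$ for which the $Q$-expectation satisfies this bound. By Markov's inequality, with probability $1-o(1)$ the whole sample blocks at most $T^{1-\varepsilon+7\beta}$ times.

It now suffices to show, for every fixed set $B$ of at most $T^{1-\varepsilon+7\beta}$ times, that

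$$P\big(x\text{ is within $\rho$ of a level at no time }t\le bT,\ t\notin B\big)\le T^{-3}.\tag{4}$$

Indeed, we can then condition on the other trajectories, take $B$ to be the times they block, apply (1), and sum over $i$.

Let $\tau_0=0$, and let $\tau_a$ be the first time at which $|x|\ge\ell_a$. For convenience, extend the Gaussian inputs to all times. Outside a negligible event, the following hold.

1. Up to time $bT$, $x$ changes by at most $T^{-\beta}/4$ over any span of at most $2M$ steps. This follows from (G2), which bounds the variance by $CT^{-3\beta}$.
2. Up to time $bT$, each step has size at most $T^{-1/2}\log T$ if $q=1$, and at most $\rho$ if $q\ge2$. In the second case a step has standard deviation $O(1/T)$.
3. $\tau_k\le bT/2$. Indeed, (G1) at $N$ equally spaced times bounds the failure probability by $(C_NT^{-\beta})^N$, for every fixed $N$.

Properties 1 and 3 imply $\tau_a\ge\tau_{a-1}+2M$.

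Call $t\in[\tau_a,\tau_a+M]$ a *hit* if $\big||x(t)|-\ell_a\big|\le\rho$. Let $A_a$ be the event that $\tau_{a-1}+2M\le\tau_a\le bT/2$, the step at $\tau_a$ obeys property 2, and this interval contains no hit outside $B$. The event $A_a$ is determined by time $\tau_a+M$. Up to a negligible event, the event in (4) is contained in $A_1\cap\dots\cap A_k$.

We show that $A_a$ has probability at most $T^{-\beta}$ given the past up to time $\tau_{a-1}+M$. This proves (4), because $k\beta\ge4$. On $A_a$, either some hit lies in $B$ or there is no hit at all.

By (G1), the first alternative has conditional probability at most

$$C|B|\rho/\sigma(M)\le CT^{-\varepsilon+(12+3q)\beta}=CT^{-2\beta}.$$

The second alternative is impossible if $q\ge2$, since $\tau_a$ is itself a hit.

If $q=1$, condition on the past up to $\tau_a$ and rescale by $\sqrt T$. We obtain a standard Gaussian random walk that starts within $\log T$ of a level. It must come within $\rho'=T^{-1/2+5\beta}\le1$ of that level in $M$ steps. Consider its first $N=\lceil T^{1/2-3\beta}\rceil$ crossings of the level.

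The Gaussian tail is log-concave, so each overshoot is conditionally dominated by the absolute value of a standard Gaussian. Each overshoot thus has conditional mean at most $1$, and is at most $\rho'$ with conditional probability at least $c\rho'$. All $N$ overshoots exceed $\rho'$ with probability at most $e^{-cT^{2\beta}}$.

From distance $y$, the time $\theta$ to the next crossing satisfies the gambler's ruin estimate $P(\theta>n)\le C(1+y)/\sqrt n$ [13, Sec. 5.1]. Hence $\mathbb E\min(\theta,M)\le C(1+y)\sqrt M$. By Markov's inequality, the $N$ crossings take $M$ or more steps with probability at most

$$C(N+\log T)/\sqrt M\le CT^{-3\beta/2}.$$

The three failure probabilities sum to at most $T^{-\beta}$. ∎

Ownership gives rank-realizability as follows. Let $\mu,\mu'$ be opposite predicates with values $c_1+x$ and $c_2-x$, where $c_1,c_2>0$. For a small level $\ell$, give them the weights $1/(c_1+\ell)$ and $1/(c_2-\ell)$. Their conjunction then has value $1-\Theta(|x-\ell|)$, and their disjunction has value $1+\Theta(|x-\ell|)$.

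For a large constant $\kappa$, the owner of $(\ell,t)$ has a positive and strictly largest conjunction at time $t$, and a strictly smallest disjunction. By Lemma 3, the sample in Lemma 6 is rank-realizable for each of

$$\bigvee_\ell\lozenge_{[0,b]}(\mu\wedge\mu'),\qquad\bigwedge_\ell\square_{[0,b]}(\mu\vee\mu'),\tag{5}$$

with one copy per level.

### C. The dichotomy

**Theorem 2 (Dichotomy).** Let $\phi$ contain a temporal operator, and let all its time intervals start at $0$. Let $Q$ be a regular law under which all predicate values of $\phi$ are almost surely positive at all times.

(a) If $\phi$ is conflict-free of depth $D$, then

$$\frac{c\log T}{(\log\log T)^2}\le\mathrm{TC}_Q(\phi^T)\le C\log T\,(\log\log T)^{2D+9}.$$

(b) If $\phi$ has a conflict, then $T^c\le\mathrm{TC}_Q(\phi^T)\le CT\log T$ for some $c>0$.

*Proof.* For (a), choose a temporal operator and a predicate $\mu$ below it. Delete all operands off the path from the root to $\mu$, and keep only offset $0$ at the other temporal operators. By Lemma 4, $\phi^T$ reproduces all scores of $\square_{[0,b]}\mu$ or $\lozenge_{[0,b]}\mu$ on the sample. Lemmas 3 and 5 give the lower bound, and Theorem 1 gives the upper bound.

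For (b), keep the paths to the two conflicting predicates. Keep all offsets of a temporal operator that witnesses the conflict, and only offset $0$ elsewhere. This leaves one of the formulas (5) with a single copy, so Lemma 6(a) gives the lower bound.

For the upper bound, the fully unrolled formula has $O(T)$ weights and $T^{O(1)}$ leaves. Its level sets shatter every rank-realizable set with positive scores. By (V3) in logarithmic coordinates, they have VC dimension $O(T\log T)$. ∎

The last argument applies to every fixed formula and admissible law. The exponent in the next theorem therefore cannot exceed $1$.

**Theorem 3 (Boolean rewriting).** Let $\varepsilon\in(0,1)$.

(a) Every formula $\phi$ has a Boolean-equivalent formula $\phi_\varepsilon$, independent of $T$, such that $\mathrm{TC}_Q(\phi_\varepsilon^T)\ge\lfloor T^{1-\varepsilon}\rfloor$ for every admissible $Q$ and all large $T$.

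(b) In the setting of Theorem 2(b), one can take $\phi_\varepsilon$ to be a disjunction or a conjunction of a constant number of copies of $\phi$.

*Proof.* For (a), take $k$ from Lemma 6(b) and define

$$\psi=\bigvee_{a=1}^{2k}\lozenge_{[0,1]}\big(s^1\ge s_0^1-1\ \wedge\ s^1\le s_0^1+1\big),\qquad\phi_\varepsilon=\phi\vee(\phi\wedge\psi).$$

The absorption law gives Boolean equivalence. The score of $\phi$ is positive by admissibility, and that of $\psi$ is positive because of time $0$. By Lemma 4, $\phi_\varepsilon$ reproduces all scores of $\psi$ on the sample. The formula $\psi$ has the form (5), so Lemma 6(b) applies.

For (b), reduce each of $2k$ copies of $\phi$ as in the proof of Theorem 2(b). Join the copies by $\vee$ if the conflict is witnessed by $\lozenge$, and by $\wedge$ otherwise. This again gives (5). ∎

## VI. Case Studies

### A. Typical capacity of a robotic task

The navigation task of [1] starts at $s_0=(1,1)$ and uses the boxes

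$$\mathsf A=[7,9]\times[1,3],\quad\mathsf B=[1,3]\times[7,9],\quad\mathsf C=[7,9]^2,\quad\mathsf U=[3,6]^2,\quad\mathsf E=[0,10]^2 .$$

Its inner Always operator has no explicit interval, so we give it the dwell interval $[0,1]$:

$$\phi_{\rm nav}=\lozenge_{[0,10]}(\mathsf A\vee\mathsf B)\wedge\lozenge_{[10,20]}\square_{[0,1]}\mathsf C\wedge\square_{[0,20]}\neg\mathsf U\wedge\square_{[0,20]}\mathsf E .$$

Each box is a conjunction of four predicates, and $\neg\mathsf U$ is a disjunction of four. The formula has conflicts, but its predicates do not hold at all times, so Theorem 2 does not apply.

**Theorem 4.** Let $Q$ be $P$ conditioned on a positive score for $\phi_{\rm nav}$, and let $\phi_4$ be the disjunction of four copies of $\phi_{\rm nav}$. Then

$$\mathrm{TC}_Q(\phi_{\rm nav}^T)=(\log T)^{1+o(1)},\qquad\mathrm{TC}_Q(\phi_4^T)\ge\lfloor T^{1/9}\rfloor .$$

*Proof.* Under $P$, the interpolated process $x$ converges in law to $(q-1)$-fold integrated Brownian motion. Its support contains every continuous path starting at $0$. Every fixed tube around a continuous curve from $s_0$ therefore has probability bounded away from zero. In particular, $Q\le CP$.

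*Lower bound for $\phi_{\rm nav}$.* Lemma 4 isolates $\square_{[0,20]}(s^1\ge0)$. Now apply Lemmas 3 and 5.

*Upper bound for $\phi_{\rm nav}$.* In the conjunction describing a box, take two opposite predicates. The one with the smaller weight determines their minimum on its own side of the center. So, for any valuation, there is a quadrant around the center of $\mathsf A$ on which $\mathsf A$ reduces to one predicate per coordinate. The same is true of $\mathsf C$.

For each of the 16 pairs of quadrants, choose a thin tube whose trajectories:

- stay strictly inside $\mathsf E$ and avoid $\mathsf U$ and $\mathsf B$;
- enter the interior of $\mathsf A$, and meet $\mathsf A$ only during the time interval $[2,3]$;
- stay in the chosen open quadrant around the center of $\mathsf A$ during $[2,3]$;
- stay in the chosen open quarter of $\mathsf C$ during $[10,21]$.

Such tubes exist because $\mathsf A$ is surrounded by free space, and they are pairwise disjoint.

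For each tube, split $[0,20]$ into finitely many intervals on which each coordinate ranges over less than $3$. On each interval, one of the predicates $s^j\le3$ and $s^j\ge6$ is always false. It can be dropped from $\neg\mathsf U$.

Consequently, on each tube, all valuations with the matching quadrants have the scores of one fixed conflict-free formula. In it, the first conjunct becomes $\lozenge_{[2,3]}$ over two predicates, $\mathsf C$ keeps two predicates, and $\square\neg\mathsf U$ becomes a conjunction of unate formulas.

Draw $d=\lceil\Lambda^C\log T\rceil$ trajectories, with $C$ large. With probability $1-o(1)$, each tube contains a constant fraction of them. Apply Theorem 1 to $P$ conditioned on each tube. It gives a subset of that tube's trajectories that no matching valuation cuts out by a level set. Every valuation matches some tube, so no valuation cuts out the union of these 16 subsets. The sample is therefore not rank-realizable.

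*Lower bound for $\phi_4$.* Use Lemma 4 to reduce each copy to $\lozenge_{[0,10]}(\mathsf A\vee\mathsf B)$. Assign the copies to the four sides: left, right, bottom and top. In the copy for side $a$, give weight $1$ to the predicate of the opposite side of each box, and very large weights to the other three. Give both boxes weight $1$.

On the finite sample, $\mathsf A\vee\mathsf B$ then has value $2$ minus the distance to side $a$ inside either open box. Its value is nonpositive elsewhere.

Let $t_i$ be the first time at which trajectory $i$ enters one of the open boxes. Outside a negligible event, all steps are at most $T^{-1/3}$ by (G2). Also $\sigma(t_i)\ge T^{-1/12}$ by (G1), because the boxes are at distance $6$ from $s_0$. So at time $t_i$, trajectory $i$ is within $T^{-1/3}$ of some side $a$.

Another trajectory can match or exceed it in column $(a,t_i)$ only by lying within $T^{-1/3}$ of side $a$ of one of the boxes. By (G1) and $Q\le CP$, this has probability $O(T^{-1/4})$. For $d\le T^{1/9}$, a union bound over pairs and Lemma 3 complete the proof. ∎

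### B. Boolean-equivalent formulas

The second experiment in [1] combines copies of $\square(s^1\ge0\vee s^2\ge0)$ and finds increasing lower bounds on rank-capacity. All these combinations are unate. By Theorem 1, no fixed combination ranks more than $(\log T)^{1+o(1)}$ sampled trajectories. In contrast, the absorption in Theorem 3(a) reaches $T^{1-\varepsilon}$ while increasing the number of weights by only a constant factor.

Repetition therefore has three different effects. It leaves a conflict-free formula logarithmic. It drives the exponent of a formula in Theorem 2(b) toward $1$. For the navigation task, it changes logarithmic growth into polynomial growth.

## VII. Conclusion, Limitations, and Future Work

On trajectories of noisy integrator systems, neither the number of weights nor the rank-capacity predicts how many trajectories a WSTL formula can rank. Conflict-free formulas rank at most $(\log T)^{1+o(1)}$ of them and can be learned from correspondingly few comparisons. Conflicts allow ranking by crossing times, and Boolean rewriting can exploit this to reach nearly linear capacity.

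The results are asymptotic at a fixed noise intensity, and the constant $K$ can be large when control dominates noise. They do not decide rank-realizability of the twelve particular trajectories in [1]. The polynomial lower bounds use score differences that shrink with $T$. Theorems 1 and 3(a) allow arbitrary intervals and all admissible laws, whereas the exact dichotomy assumes intervals starting at zero and positive predicate values. Theorem 4 shows that outside this setting the geometry of the task also matters. A classification in that generality, the exact exponent of a given formula with a conflict, and extensions to Until and to general predicates remain open.
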